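# On the Wasserstein Radius for Mean Semi-Absolute Deviation Portfolios: Equivalence with the Optimality Gap and Sharp Rates in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Wasserstein profile inference selects the smallest Wasserstein ball that, with prescribed confidence, contains a distribution under which the true optimal portfolio is optimal. We determine the order of this radius for the mean-lower semi-absolute deviation model, without smoothing the objective and allowing far more assets than the sample size $N$. The key result is deterministic: the transport cost of making a portfolio optimal is equivalent, with absolute constants, to its local optimality gap. Among convex Lipschitz losses, this property characterizes the piecewise linear ones. For regular markets whose optimal portfolio holds $s$ assets, the optimal radius has order $s/N$ if $s\le\sqrt N$ and $\sqrt{(1+\log(s/\sqrt N))/N}$ otherwise. A target return adds a term $N^{-1/2}$. In that model, the half-width of the usual confidence interval for the portfolio mean is an asymptotically exact radius when $s=o(\sqrt N)$, and its coverage tends to zero when $s/\sqrt N\to\infty$.

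## 1 Introduction

The mean-variance model of Markowitz [1] has several competitors that can be solved by linear programming. Among them are the mean-absolute deviation model [2] and its downside form, the mean-lower semi-absolute deviation (MLSAD) model [3]. Let the returns $\xi\in\mathbb R^m$ of $m\ge2$ assets have law $\mathbb P$ and mean $\mu_{\mathbb P}$. Let $\mathcal X$ be the unit simplex, and put
$$D_{\mathbb P}(y)=\mathbb E_{\mathbb P}\big[((\xi-\mu_{\mathbb P})^\top y)^-\big],\qquad y\in\mathbb R^m .$$
We study the *target model*
$$\min_{x\in\mathcal X}\ D_{\mathbb P}(x)\quad\text{s.t.}\quad\mu_{\mathbb P}^\top x=\rho\tag{1}$$
and, for $\gamma\in\mathbb R$, the *trade-off model*
$$\min_{x\in\mathcal X}\ F^\gamma_{\mathbb P}(x):=D_{\mathbb P}(x)-\gamma\mu_{\mathbb P}^\top x.\tag{2}$$

The true law $\mathbb P^*$ is seen only through $N$ independent observations. Wasserstein distributionally robust optimization (DRO) [4] protects against all laws in a ball around their empirical law $\widehat{\mathbb P}_N$, and its behavior depends on the radius. Robust Wasserstein profile inference (RWPI), due to Blanchet, Kang and Murthy [5], regards the decisions that are optimal for some law in the ball as a confidence region. It then takes the least radius for which this region covers the true solution.

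For smooth problems of fixed dimension, that radius typically has order $N^{-1/2}$. Confidence regions [6], higher-order expansions [7] and the mean-variance case [8] have all been studied. In high dimension, [5] gives an upper bound of order $\sqrt{\log m/N}$ for the square-root Lasso, and [9] tunes the radius for estimation error in regression.

Portfolio models based on linear programming are not smooth. Hai and Nam [10] therefore smoothed the mean-CVaR objective before applying RWPI. Zhou and Liu [11], whose paper is our starting point, did the same for model (1). Their limit theorem, for fixed $m$, leads to $N^{-1/2}$ times a quantile of the maximum norm of an $m$-dimensional Gaussian vector. It concerns smoothed stationarity equations with frozen multipliers and omits the return constraint. It thus leaves open the optimal radius of the model itself, particularly in the large-scale regime $m\gg N$ that their algorithm addresses.

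The closest treatment of nonsmoothness that we know is by Si et al. [12]. For a fixed number of discontinuous fairness constraints, they obtained a transport cost of order $1/N$ by moving observations to a decision boundary. We use the same kind of move and show that, for optimality conditions, its cost is an optimality gap.

Our contributions are the following.

1. For every law, dimension and portfolio, the transport cost of making the portfolio optimal in (2) lies between $1/3$ and $5$ times its local optimality gap. A companion bound holds for (1). Among convex Lipschitz losses, such an equivalence holds exactly for the piecewise linear ones. For CVaR it becomes an identity near the optimum.

2. We prove nonasymptotic upper and lower bounds on the optimal radius, which match for fully diversified portfolios and under strict complementarity. The rate is Tsybakov's rate of convex aggregation [13], and it changes form at $\sqrt N$ assets.

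3. We give a closed-form radius for (1) and identify the threshold for its asymptotic exactness. For (2), we show that at a radius of the optimal worst-case order, every portfolio in the confidence region has minimax optimal regret.

Section 2 compares transport cost and optimality gap. Section 3 treats the radius, Section 4 treats out-of-sample performance, and Section 5 concludes. The proofs are in the appendices.

**Notation and preliminaries.** We write $a^\pm=\max(\pm a,0)$. The all-ones vector is $e$ and the coordinate vectors are $e_j$. The vector $d_J$ agrees with $d$ on $J$ and vanishes elsewhere. We put $\|y\|_\Sigma=(y^\top\Sigma y)^{1/2}$, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. All laws have a finite first moment. The tangent cone of $\mathcal X$ at $x$ and its dual are
$$T(x)=\{d:e^\top d=0,\ d_j\ge0\text{ if }x_j=0\},\qquad T(x)^*=\{g:g^\top d\ge0\ \ \forall d\in T(x)\}.$$
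Note that $\pm e\in T(x)^*$. A finite convex function is minimized over $\mathcal X$ at $x$ if and only if it has a subgradient at $x$ in $T(x)^*$. In that case $x$ also minimizes it over $x+T(x)$.

## 2 Profile function and optimality gap

We use the same metric as [11].

**Definition 1.** Let $d_W(\mathbb P,\mathbb Q)=\inf\mathbb E\|\xi-\xi'\|_\infty$, where the infimum is over couplings of $\mathbb P$ and $\mathbb Q$ on $\mathbb R^m$. The *profile function* of (2) is
$$R^\gamma_{\mathbb P}(x)=\inf\{d_W(\mathbb P,\mathbb Q):x\text{ solves (2) under }\mathbb Q\}.$$
The profile function $R^{\rm tar}_{\mathbb P}$ of (1) is defined in the same way.

**Definition 2.** The *local optimality gap* of $x\in\mathcal X$ is
$$G^\gamma_{\mathbb P}(x)=\max_{d\in K_\gamma(x)}\big\{F^\gamma_{\mathbb P}(x)-F^\gamma_{\mathbb P}(x+d)\big\},\qquad K_\gamma(x)=\Big\{d\in T(x):\|d\|_1\le\frac1{1+|\gamma|}\Big\}.$$

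The profile is an infimum over probability laws. The gap, for an empirical law, is the value of one linear program comparable in size to the sample average approximation (SAA).

The link between them is that moving an observation along $e$ changes the returns of all portfolios equally. Such a move can bring an observation to the kink of the objective, where its subgradient weight is free, without changing any difference between asset returns. A dual solution of the gap problem tells us which mass to move.

**Theorem 1.** *For every $m$, every law $\mathbb P$, every $x\in\mathcal X$ and every $\gamma\in\mathbb R$,*
$$\tfrac13G^\gamma_{\mathbb P}(x)\le R^\gamma_{\mathbb P}(x)\le5G^\gamma_{\mathbb P}(x).\tag{3}$$
*For the target model,*
$$\max\Big\{|\mu_{\mathbb P}^\top x-\rho|,\ \tfrac13\inf_\gamma G^\gamma_{\mathbb P}(x)\Big\}\le R^{\rm tar}_{\mathbb P}(x)\le|\mu_{\mathbb P}^\top x-\rho|+6\inf_\gamma G^\gamma_{\mathbb P}(x).\tag{4}$$

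*Proof.* See Appendix A. ∎

We next ask which losses have this property. Let $\varphi:\mathbb R\to\mathbb R$ be convex, with least Lipschitz constant $1$. Define $R^\varphi_{\mathbb P}$ and $G^\varphi_{\mathbb P}$ as above, using the objective $\mathbb E_{\mathbb P}\varphi(\xi^\top y)$ and the set $K_0(x)$.

**Theorem 2.** *We always have $G^\varphi_{\mathbb P}\le3R^\varphi_{\mathbb P}$. A constant $C_\varphi$ with $R^\varphi_{\mathbb P}(x)\le C_\varphi G^\varphi_{\mathbb P}(x)$ for all $m,\mathbb P,x$ exists if and only if $\varphi$ is a maximum of finitely many affine functions. One may then take $C_\varphi=\max(2,1/\delta)$, where $\delta$ is the smallest jump in slope.*

In particular, the equivalence fails for the smoothed loss of [11] at every positive value of the smoothing parameter.

For CVaR there is an exact formula. For $\beta\in(0,1)$, write, as in [14],
$${\rm CVaR}_{\mathbb P}(y)=\min_\theta\{-\theta+\beta^{-1}\mathbb E_{\mathbb P}(\theta-\xi^\top y)^+\}.$$

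**Proposition 3.** *Let $\hat x$ minimize ${\rm CVaR}_{\mathbb P}$ over $\mathcal X$. If $x\in\mathcal X$, $\operatorname{supp}x\subseteq\operatorname{supp}\hat x$ and $\|x-\hat x\|_1\le1$, then the profile function of CVaR minimization at $x$ equals*
$$\beta\,\big[{\rm CVaR}_{\mathbb P}(x)-{\rm CVaR}_{\mathbb P}(\hat x)\big].$$

*Proofs.* See Appendix B. ∎

## 3 The optimal ambiguity radius

Fix one of the models (1) and (2), a solution $x^*$ under $\mathbb P^*$, and $\alpha\in(0,1)$. Let $R_N$ be the profile function at $\widehat{\mathbb P}_N$. The RWPI confidence region and the optimal radius are
$$\Lambda_\epsilon=\{x\in\mathcal X:R_N(x)\le\epsilon\},\qquad\epsilon_N^*=\inf\{\epsilon:\Pr(x^*\in\Lambda_\epsilon)\ge1-\alpha\}.$$
Apart from points with $R_N(x)=\epsilon$, the region consists exactly of the portfolios that are optimal for some law in the ball of radius $\epsilon$.

### 3.1 Sharp order of the radius

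Let $\mu$ and $\Sigma$ be the mean and covariance of $\mathbb P^*$. In the target model, let $\gamma$ be a Lagrange multiplier, so that $x^*$ also solves (2). Put
$$Z=\xi-\mu,\qquad Y=Z^\top x^*,\qquad s=|\operatorname{supp}x^*|,\qquad\Delta(d)=F^\gamma_{\mathbb P^*}(x^*+d)-F^\gamma_{\mathbb P^*}(x^*).$$
Fix an integer $L\ge2$. From now on, $c$ and $C$ are positive constants that depend only on $L$ and $\alpha$ and may change at each occurrence.

**Assumption 1.**

(a) $|\gamma|\le L$, $\max_j\Sigma_{jj}\le L$, and $\mathbb E\exp((Z^\top y)^2/L^2)\le2$ whenever $\|y\|_\Sigma\le1$.

(b) $\mathbb E[(1+|Z^\top y|^3)\mathbf 1_{\{|Y|\le h\}}]\le Lh$ whenever $h>0$ and $\|y\|_\Sigma\le1$.

(c) There are a set $J\supseteq\operatorname{supp}x^*$ of size $n$ and a number $\kappa>0$ such that
$$\Delta(d)\ge\|d\|_\Sigma^2/L+\kappa\|d_{J^c}\|_1\qquad\text{for all }d\in T(x^*)\text{ with }\|d\|_1\le3.$$

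If $J$ contains all assets, (c) is ordinary quadratic growth, and we set $\kappa=\infty$. The choice $J=\operatorname{supp}x^*$ expresses strict complementarity with margin $\kappa$.

The lower bound also requires that the assets held are not redundant.

**Assumption 2.** There is a subspace $E\subseteq\{d:\operatorname{supp}d\subseteq\operatorname{supp}x^*,\ e^\top d=\mu^\top d=0\}$ of dimension at least $s-L$ on which
$$\|d\|_\Sigma^2\le L\|d\|_2^2,\qquad\min\big\{\mathbb E[(Z^\top d)^2\mathbf 1_{\{Y<0\}}],\ \mathbb E[(Z^\top d)^2\mathbf 1_{\{Y\ge0\}}]\big\}\ge\|d\|_2^2/L.$$

For an example, take Gaussian returns with a common factor: $\Sigma=\sigma_0^2ee^\top+\Sigma_0$ with $\Sigma_0\succeq0$. Suppose that $\sigma_0$ is bounded below and that $|\gamma|$ and the variances are bounded above. Then (a) holds, and (b) follows by regressing $Z^\top y$ on $Y$. On the hyperplane $e^\top y=1$,
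$$D_{\mathbb P^*}(y)=\big((\sigma_0^2+\|y\|_{\Sigma_0}^2)/2\pi\big)^{1/2}.$$
This is strongly convex with respect to $\|\cdot\|_\Sigma$ on $\ell_1$-bounded sets. Hence (c) holds for any $J\supseteq\operatorname{supp}x^*$ outside which the multipliers of the constraints $x_j\ge0$ are at least $\kappa$.

In this example, Assumption 2 holds if all but boundedly many eigenvalues of the covariance matrix of the held assets lie in a fixed compact subset of $(0,\infty)$. To obtain $E$, intersect the span of the corresponding eigenvectors with $\{e,\mu,\Sigma x^*\}^\perp$. Then $Z^\top d$ is independent of $Y$ for $d\in E$.

Define
$$\psi_N(n)=\begin{cases}n/N,&n\le\sqrt N,\\[2pt]\sqrt{\big(1+\log(n/\sqrt N)\big)/N},&n>\sqrt N.\end{cases}$$

**Theorem 4.** *Let Assumption 1 hold. Put $\chi=1$ in the target model and $\chi=0$ in the trade-off model.*

*(i) If $\kappa^2\ge C(\psi_N(n)+N^{-1}\log m)$, then*
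$$\epsilon_N^*\le C\big(\chi N^{-1/2}+\psi_N(n)\big).$$

*(ii) If Assumption 2 holds, $s\ge C$ and $\psi_N(s)\le c$, then*
$$\epsilon_N^*\ge c\big(\chi N^{-1/2}+\psi_N(s)\big).$$

*Proof.* See Appendix C. ∎

Part (i) always applies with $n=m$. Part (ii) holds for each market that satisfies the assumptions, and the two bounds match when $n=s$. For a fully diversified portfolio, the familiar order $\sqrt{\log m/N}$ is therefore correct once $m\ge N^{a}$ for a fixed $a>1/2$. For $m\le\sqrt N$, it is too large by a factor of order $\sqrt{\log m}$ in model (1) and $\sqrt{N\log m}/m$ in model (2).

### 3.2 An asymptotically exact selection rule

Both sides of (4) carry the return error with coefficient one. When the gap is negligible, that error alone determines the radius. This leads to the following rule.

**Algorithm 1** (radius for the target model)

*Input:* observations $\xi_1,\dots,\xi_N$, target $\rho$, level $\alpha$.

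- **Step 1.** Solve (1) under $\widehat{\mathbb P}_N$ to obtain $\hat x$. If it is infeasible, take any $\hat x\in\mathcal X$.
- **Step 2.** Compute the standard deviation $\hat\sigma$ of $\xi_1^\top\hat x,\dots,\xi_N^\top\hat x$.
- **Step 3.** Output $\hat\epsilon=z_{1-\alpha/2}\,\hat\sigma/\sqrt N$, where $z_{1-\alpha/2}$ is the standard normal quantile.

**Theorem 5.** *Consider target models indexed by $N\to\infty$ that satisfy Assumption 1 with fixed $L$. Suppose that $\log m=o(N)$ and $\min_j\mu_j+1/L\le\rho\le\max_j\mu_j-1/L$.*

*(i) If $n=o(\sqrt N)$ and $n+\log m=o(N\kappa^2)$, then $\hat\epsilon/\epsilon_N^*\to1$ in probability and $\Pr(x^*\in\Lambda_{\hat\epsilon})\to1-\alpha$.*

*(ii) If Assumption 2 holds and $s/\sqrt N\to\infty$, then $\Pr(x^*\in\Lambda_{\hat\epsilon})\to0$.*

*(iii) For any $a_N\to\infty$, the radius $\hat\epsilon+a_N\psi_N(m)$ has asymptotic coverage at least $1-\alpha$, with no further condition.*

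*Proof.* See Appendix D. ∎

The rule does not use $J$. With a fixed margin $\kappa$, part (i) allows any number of assets that is subexponential in $N$.

## 4 Out-of-sample performance

We now consider model (2), where $\Delta(x-x^*)$ is the out-of-sample regret of $x$. A *robust portfolio* is a minimizer over $\mathcal X$ of $\sup\{F^\gamma_{\mathbb Q}(x):d_W(\mathbb Q,\widehat{\mathbb P}_N)\le\epsilon\}$.

**Theorem 6.** *(i) Let Assumption 1 hold, with $\kappa^2\ge CN^{-1}\log m$ and $C\psi_N(n)\le\epsilon\le c\kappa^2$. With probability at least $1-\alpha$,*
$$\{x\in\mathcal X:\operatorname{supp}x\subseteq\operatorname{supp}x^*,\ \Delta(x-x^*)\le c\epsilon\}\subseteq\Lambda_\epsilon\subseteq\{x\in\mathcal X:\Delta(x-x^*)\le C\epsilon\},$$
*and every robust portfolio has regret at most $C\epsilon$.*

*(ii) Let $\psi_N(m)\le1$. For every portfolio rule based on $N$ observations, there is a Gaussian market in which its regret is at least $c\psi_N(m)$ with probability at least $0.15$. This market satisfies Assumption 1 with $\gamma=0$, $n=m$ and an absolute constant $L$.*

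*Proof.* See Appendix D. ∎

Thus at radius $C\psi_N(m)$ the region covers $x^*$, and all its members attain the minimax order of regret. A larger radius has a real cost. In the Gaussian example with fixed $m$, nonsingular $\Sigma$ and $s=m$, a radius of order $N^{-1/2}$ gives a region of diameter of order $N^{-1/4}$. The radius $Cm/N$ gives diameter of order $N^{-1/2}$.

## 5 Conclusion

For the MLSAD model and for piecewise linear losses, the Wasserstein profile function is an optimality gap up to dimension-free constants. This gives the sharp order of the RWPI radius for regular MLSAD problems, and an asymptotically exact rule for the target model below $\sqrt N$ relevant assets. We have not determined the leading constant at or above that threshold. The statistical results also assume independent sub-Gaussian returns, whereas Section 2 needs only a first moment.

## Appendix A Proof of Theorem 1

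We have $D_{\mathbb P}(y)=\frac12\mathbb E|(\xi-\mu_{\mathbb P})^\top y|$, and $\frac12\mathbb E|V-\mathbb EV|\le\mathbb E|V|$ for any integrable $V$. Hence
$$|D_{\mathbb P}(y)-D_{\mathbb Q}(y)|\le\|y\|_1d_W(\mathbb P,\mathbb Q),\qquad|(\mu_{\mathbb P}-\mu_{\mathbb Q})^\top y|\le\|y\|_1d_W(\mathbb P,\mathbb Q).\tag{A.1}$$
Linear programming duality gives the following formula, familiar from inverse optimization [15]:
$$\max\{-g^\top d:d\in T(x),\ \|d\|_1\le1\}=\min\{\|v\|_\infty:g+v\in T(x)^*\}.\tag{A.2}$$

**Lower bounds.** Suppose that $x$ solves (2) under $\mathbb Q$, and let $d\in K_\gamma(x)$. Then $F^\gamma_{\mathbb Q}(x)\le F^\gamma_{\mathbb Q}(x+d)$. By (A.1),
$$F^\gamma_{\mathbb P}(x)-F^\gamma_{\mathbb P}(x+d)\le\big(2+(1+|\gamma|)\|d\|_1\big)d_W(\mathbb P,\mathbb Q)\le3d_W(\mathbb P,\mathbb Q).$$
If $x$ solves (1) under $\mathbb Q$, then $|\mu_{\mathbb P}^\top x-\rho|\le d_W(\mathbb P,\mathbb Q)$. The constraints are polyhedral, so a multiplier exists and $x$ solves (2) under $\mathbb Q$ for some $\gamma$. This proves both lower bounds.

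**Splitting the gap.** In this appendix write $\mu=\mu_{\mathbb P}$, $Z=\xi-\mu$ and $Y=Z^\top x$. The function $D_{\mathbb P}$ is the support function of
$$\mathcal G=\{-\mathbb E[u(\xi)Z]:0\le u\le1\}.$$
This set is convex, and it is compact by weak* compactness of the set of functions $u$. The minimax theorem gives $g\in\mathcal G$ with $G^\gamma_{\mathbb P}(x)=G_1+G_2$, where
$$G_1=D_{\mathbb P}(x)-g^\top x\ge0,\qquad G_2=\max_{d\in K_\gamma(x)}-(g-\gamma\mu)^\top d\ge0.$$
By (A.2), there is $v$ with
$$\|v\|_\infty=G_2,\qquad g-\gamma\mu+(1+|\gamma|)v\in T(x)^*.\tag{A.3}$$
Choose a random label $U\in\{0,1\}$ with $\mathbb E[U\mid\xi]=u(\xi)$, so that $g=-\mathbb E[UZ]$. We may assume that $p=\mathbb EU$ lies in $(0,1)$. Otherwise $g=0$, and we can take $u\equiv1/2$.

**Moving to the kink.** Let $Y_1=-UY^-+(1-U)Y^+$. Then
$$\mathbb E|Y_1-Y|=\mathbb E[UY^++(1-U)Y^-]=\mathbb EY^-+\mathbb E[UY]=G_1.$$
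In particular $|\mathbb EY_1|\le G_1$. Put
$$Y_2=Y_1-(\mathbb EY_1)^+\frac Up+(\mathbb EY_1)^-\frac{1-U}{1-p}.$$
Then $\mathbb EY_2=0$ and $\mathbb E|Y_2-Y|\le2G_1$. Moreover, $Y_2\le0$ on $\{U=1\}$ and $Y_2\ge0$ on $\{U=0\}$.

**Correcting the subgradient.** Let $S=\frac{1-U}{1-p}-\frac Up$, so that $\mathbb ES=0$, $\mathbb E|S|=2$ and $\mathbb E[US]=-1$. Let $a=v+\|v\|_\infty e\ge0$, and let $\mathbb Q$ be the law of
$$\xi'=\xi+(Y_2-Y)e+Sa-\operatorname{sign}(\gamma)v.$$
Its mean is $\mu'=\mu-\operatorname{sign}(\gamma)v$. The centered return
$$(\xi'-\mu')^\top x=Y_2+S\,a^\top x$$
is nonpositive on $\{U=1\}$ and nonnegative on $\{U=0\}$. Therefore $g'=-\mathbb E[U(\xi'-\mu')]$ is a subgradient of $D_{\mathbb Q}$ at $x$.

Direct computation gives $g'\in g+v+\mathbb Re$. By (A.3), $g'-\gamma\mu'\in T(x)^*$, so $x$ solves (2) under $\mathbb Q$. Finally,
$$\mathbb E\|\xi'-\xi\|_\infty\le2G_1+4G_2+G_2\le5G^\gamma_{\mathbb P}(x).$$

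For (4), translate $\xi'$ by $(\rho-\mu'^\top x)e$. This costs at most $|\mu^\top x-\rho|+G_2$ and preserves optimality in (2). It also makes $x$ feasible for (1), hence optimal for (1). As $\gamma$ was arbitrary, the proof is complete. ∎

## Appendix B Proofs of Theorem 2 and Proposition 3

**Proof of Theorem 2.** The bound $G^\varphi_{\mathbb P}\le3R^\varphi_{\mathbb P}$ follows as in Appendix A.

*Sufficiency.* Let $\varphi(t)=\max_j(b_jt+c_j)$ without redundant pieces, and let $I_j$ be the closed interval on which piece $j$ is active. With $1/\delta=0$ if there is only one piece,
$$\operatorname{dist}(t,I_j)\le(\varphi(t)-b_jt-c_j)/\delta.$$
The minimax argument of Appendix A gives a random label $\iota$ and a vector $v$ such that
$$G^\varphi_{\mathbb P}(x)=G_1+\|v\|_\infty,\qquad G_1=\mathbb E[\varphi(\xi^\top x)-b_\iota\xi^\top x-c_\iota],\qquad\mathbb E[b_\iota\xi]+v\in T(x)^*.$$
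Move $\xi$ along $e$ to the nearest $\xi'$ with $\xi'^\top x\in I_\iota$. This costs at most $G_1/\delta$.

Choose $j$ with $|b_j|=1$ and a point $t_0\in I_j$. For $\eta\in(0,1)$, let $\mathbb Q$ give weight $1-\eta$ to the law of $\xi'$ and weight $\eta$ to the point
$$\zeta=t_0e+\frac{1-\eta}{\eta b_j}\big(v-(v^\top x)e\big).$$
Since $\zeta^\top x=t_0$, the objective under $\mathbb Q$ has at $x$ the subgradient
$$(1-\eta)\mathbb E[b_\iota\xi']+\eta b_j\zeta\in(1-\eta)(\mathbb E[b_\iota\xi]+v)+\mathbb Re\subseteq T(x)^*.$$
Also $d_W(\mathbb P,\mathbb Q)\le G_1/\delta+2\|v\|_\infty+O(\eta)$. Let $\eta\to0$.

*Necessity.* If $\varphi$ is not such a maximum, the finite measure $\nu=\varphi''$ has infinite support. Given $\eta\in(0,1)$, we can therefore choose $y\in\operatorname{supp}\nu$ and $\ell>0$ with $\nu([y-3\ell,y+3\ell])\le\eta$. Set $h=\eta\ell/2$.

Take $m=2$ and $x=(\frac12,\frac12)$, and write $\xi=(A+B,A-B)$. In the coordinates $(A,B)$, the transport cost is the $\ell_1$ distance. The portfolios in $x+K_0(x)$ have returns $A+tB$ with $|t|\le1$.

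Let $\mathbb P$ be uniform on $(y-h,h/\eta)$ and $(y+h,-h/\eta)$. By convexity the best choice is $t=\eta$, so
$$G^\varphi_{\mathbb P}(x)=\tfrac12\varphi(y-h)+\tfrac12\varphi(y+h)-\varphi(y)>0.$$
Put $f(A,B)=\varphi(A)-\varphi(A+\eta B)$. Then $\mathbb E_{\mathbb P}f=G^\varphi_{\mathbb P}(x)$, whereas $\mathbb E_{\mathbb Q}f\le0$ whenever $x$ is optimal under $\mathbb Q$.

Fix an atom $(A,B)$ of $\mathbb P$. The function $f(\cdot,B)$ is $\eta$-Lipschitz on $[A-\ell,A+\ell]$ and is bounded in absolute value by $h=\eta\ell/2$ everywhere. Also, $f$ is $\eta$-Lipschitz in its second argument. Hence
$$f(A,B)-f(A',B')\le\eta(|A-A'|+|B-B'|)\qquad\text{for all }(A',B').$$
Integrating over couplings gives $G^\varphi_{\mathbb P}(x)\le\eta R^\varphi_{\mathbb P}(x)$. Since $\eta$ is arbitrary, no constant $C_\varphi$ exists. ∎

**Proof of Proposition 3.** Denote the claimed value by $\Gamma$. Let $x$ be optimal under $\mathbb Q$. Let $\theta$ and $\hat\theta$ be optimal thresholds for $(\mathbb Q,x)$ and $(\mathbb P,\hat x)$, respectively. The function
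$$f(\xi)=(\theta-\xi^\top x)^+-(\hat\theta-\xi^\top\hat x)^+-\beta(\theta-\hat\theta)$$
satisfies $\mathbb E_{\mathbb Q}f\le0$ and $\mathbb E_{\mathbb P}f\ge\Gamma$. Its gradients belong to $\{0,-x,\hat x,\hat x-x\}$, so it is $1$-Lipschitz for $\|\cdot\|_\infty$. Thus $d_W(\mathbb P,\mathbb Q)\ge\Gamma$.

Conversely, $\beta\,{\rm CVaR}_{\mathbb P}(y)$ is the maximum of $-\mathbb E[U\xi]^\top y$ over random labels $U\in\{0,1\}$ with mean $\beta$. By the minimax theorem, there is a label for which $g=-\mathbb E[U\xi]$ satisfies
$$\beta\,{\rm CVaR}_{\mathbb P}(\hat x)=g^\top\hat x=\min_{y\in\mathcal X}g^\top y.$$
By the support condition, $x$ also attains this minimum.

Now let $\theta$ be an optimal threshold for $(\mathbb P,x)$. Move $\xi$ minimally along $e$ so that its return under $x$ is at most $\theta$ on $\{U=1\}$ and at least $\theta$ on $\{U=0\}$. The cost is
$$\mathbb E[(\theta-\xi^\top x)^+-U(\theta-\xi^\top x)]=\beta\,{\rm CVaR}_{\mathbb P}(x)-g^\top x=\Gamma.$$
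After the move, $U$ is a maximizing label for $x$, and $g$ has changed by a multiple of $e$. Hence $x$ is optimal under the new law. ∎

## Appendix C Proof of Theorem 4

Let $\varsigma_i$ be independent random signs and let $\mathbf g$ be a standard Gaussian vector. Besides symmetrization and classical concentration inequalities, we use the following results, in which the constants are absolute.

- **Contraction** [16, Theorem 4.12], [17, Theorem 2.2]. If the $\phi_i$ are $1$-Lipschitz and vanish at $0$, then $\mathbb E\sup_t\sum\varsigma_i\phi_i(t_i)\le\mathbb E\sup_t\sum\varsigma_it_i$ over any bounded set of vectors $t$. With absolute values around both sums, the inequality holds with a factor $2$.
- **Talagrand's comparison** [18, Corollary 8.6.3]. If $V$ is centered and $\|V^\top y\|_{\psi_2}\le b\|y\|_\Sigma$ for all $y$, then $\mathbb E\sup_{d\in K}|V^\top d|\le Cb\,\mathbb E\sup_{d\in K}|\mathbf g^\top\Sigma^{1/2}d|$.
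- **Localized width** [19, Proposition 1]. If $K$ is the convex hull of $M\ge2$ points of the Euclidean unit ball, then
$$\mathbb E\sup_{t\in K,\,\|t\|_2\le r}\mathbf g^\top t\le C\min\big\{r\sqrt M,\sqrt{\log(2+Mr^2)}\big\}.$$
- **Talagrand's minoration** [17, Theorem 2.7]. If $t_1,\dots,t_M$ have mutual Euclidean distances at least $a$ and entries bounded by $b$, then $\mathbb E\max_j\sum_i\varsigma_it_{ji}\ge c\min\{a\sqrt{\log M},a^2/b\}$.

Write $W=Z^\top d$. Sample averages are denoted by $\mathbb E_N$, and $\bar Y=\mathbb E_NY$, $\bar W=\mathbb E_NW$. A subscript $N$ on $D$, $F$, $G$ or $\Delta$ refers to $\widehat{\mathbb P}_N$. Assumption 1 gives
$$\frac1{4L}\le\mathbb E|Y|\le\sigma_*:=\|x^*\|_\Sigma\le\sqrt L.\tag{C.1}$$

**Lemma 1.** *Let $r>0$, $\|d\|_\Sigma\le\sqrt L\,r$ and $B=|W|+2r$. Then $\mathbb E[B\mathbf 1_{\{|Y|\le B\}}]\le Cr^2$ and $\Pr(|Y|\le B)\le Cr$.*

*Proof.* Assumption 1(b) gives $\mathbb E[B^3\mathbf 1_{\{|Y|\le h\}}]\le Cr^3h$. On $\{|Y|\le B\}$ we have $B\le B^3/\max(r,|Y|)^2$. Splitting according to $2^jr\le\max(r,|Y|)<2^{j+1}r$ bounds the expectation by
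$$\sum_{j\ge0}\frac{Cr^3\,2^{j+1}r}{(2^jr)^2}\le Cr^2.$$
The second claim follows because $B\ge2r$. ∎

The upper bound uses the standard localization method for excess risks; see [20].

**Proposition 7.** *Let Assumption 1 hold and let $0<r\le\kappa$. Outside an event of probability at most*
$$C\Big(\frac{\sqrt{\psi_N(n)}}r+\frac1\kappa\sqrt{\frac{\log m}N}\Big),$$
*every $d\in T(x^*)$ with $\|d\|_1\le3$ satisfies:*

*(a) $\Delta_N(d)\ge-r^2/2$;*

*(b) if $\Delta_N(d)\le r^2/2$, then $\Delta(d)\le r^2$;*

*(c) if $\Delta(d)\le r^2$, then $\Delta_N(d)\le3r^2/2$.*

*In particular, $G_N^\gamma(x^*)\le r^2/2$ outside that event.*

*Proof.* Write $\psi=\psi_N(n)\ge1/N$. We may assume that $A=r^2/\psi\ge1$, since otherwise the claim is trivial. Put
$$K=\{d\in T(x^*):\|d\|_1\le3,\ \Delta(d)\le r^2\},\qquad\omega=r\sqrt\psi+\frac{r^2}\kappa\sqrt{\frac{\log m}N}.$$
For $d\in K$ we have $\|d\|_\Sigma\le\sqrt L\,r$ and $\|d_{J^c}\|_1\le r^2/\kappa\le r$. Hence $\|d_J\|_\Sigma\le2\sqrt L\,r$.

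The vector $\Sigma^{1/2}d_J$ lies in the convex hull of the $2n$ points $\pm3\Sigma^{1/2}e_j$, $j\in J$. The localized width bound gives
$$\mathbb E\sup_K|\mathbf g^\top\Sigma^{1/2}d_J|\le C\min\big\{r\sqrt n,\sqrt{\log(2+nr^2)}\big\}\le Cr\sqrt{N\psi}.$$
The last step is immediate if $n\le\sqrt N$. If $u=n/\sqrt N>1$, then $nr^2\le Au^2$, so $\log(2+nr^2)\le CA(1+\log u)=Cr^2N\psi$.

The coordinates outside $J$ contribute at most $C(r^2/\kappa)\sqrt{\log m}$. Talagrand's comparison now yields
$$\mathbb E\sup_K|\bar W|+\mathbb E\sup_K\Big|\frac1N\sum_i\varsigma_iZ_i^\top d\Big|\le C\omega.\tag{C.2}$$

Let $f_{a,d}=(Y-a+W)^--(Y-a)^-$. On the event $|\bar Y|\le r$,
$$|\Delta_N(d)-\Delta(d)|\le(1+|\gamma|)|\bar W|+\sup_{|a|\le r}|(\mathbb E_N-\mathbb E)f_{a,d}|+\big|\mathbb Ef_{a,d}-\mathbb Ef_{0,d}\big|_{a=\bar Y}.$$
We bound the expected supremum over $K$ of each term.

- The first is at most $C\omega$ by (C.2).
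- For the second, write $f_{a,d}=\phi(W-a)-\phi(-a)$ with $\phi(t)=(Y+t)^--Y^-$. Symmetrization, contraction and (C.2) give the bound $C(\omega+r/\sqrt N)\le C\omega$.
- For $|a|\le r$, the derivative of $a\mapsto\mathbb Ef_{a,d}$ is bounded in absolute value by $\Pr(|Y|\le|W|+r)\le Cr$, by Lemma 1. The third term is therefore at most $Cr|\bar Y|$, whose mean is at most $C\omega$.

Also $\Pr(|\bar Y|>r)\le C/(r\sqrt N)\le C\omega/r^2$. By Markov's inequality, $\sup_K|\Delta_N-\Delta|\le r^2/2$ outside an event of probability $C\omega/r^2$. This proves all three statements for $d\in K$.

If $\Delta(d)>r^2$, choose $t\in(0,1)$ with $\Delta(td)=r^2$. Convexity gives $\Delta_N(d)\ge\Delta_N(td)/t>r^2/2$, which covers the remaining $d$. ∎

**Lemma 2.** *If $s_0\ge2$ is an integer with $\psi_N(s_0)\le1$, there are integers $k\ge1$ and $M\ge2$ such that*
$$kM\le s_0,\qquad k^2\log M\le N,\qquad cN\psi_N(s_0)\le k\log M\le CN\psi_N(s_0).$$

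*Proof.* If $s_0\le2\sqrt N$, take $M=2$ and $k=\lfloor s_0/2\rfloor$. Otherwise take $M=\lfloor s_0/\sqrt N\rfloor$ and $k=\lfloor\sqrt{N/(1+\log M)}\rfloor$. In the second case $k\ge1$ because $\psi_N(s_0)\le1$. The inequalities follow by substitution. ∎

In view of (4), the lower bound must hold for all multipliers at once.

**Proposition 8.** *Let Assumptions 1 and 2 hold, with $s\ge C$ and $\psi_N(s)\le c$. Then*
$$\Pr\Big(\inf_{\gamma'\in\mathbb R}G_N^{\gamma'}(x^*)\ge c\psi_N(s)\Big)\ge1-\frac C{N\psi_N(s)}.$$

*Proof.* **Step 1: test directions.** Choose $s_0=\lfloor s/(L+1)\rfloor$ disjoint groups of $L+1$ held assets. By a dimension count, each group supports a Euclidean unit vector in $E$. Take $k$ and $M$ from Lemma 2, and label $kM$ of these vectors $b_{lj}$, with $l\le k$ and $j\le M$. Put
$$H=k\log(2M),\qquad\tau=\sqrt{H/N},\qquad r=\eta\tau,$$
where $\eta\in(0,1)$ will be a small constant. Until Step 4, constants do not depend on $\eta$.

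Since $\psi_N(s)$ is nondecreasing and $\psi_N(s)/s$ is nonincreasing, $\tau^2$ is comparable to $\psi_N(s)$. Thus we may assume that $\tau$ is as small as needed. Define
$$\mathcal D=\Big\{\frac r{\sqrt k}\sum_{l=1}^k\pm b_{lj_l}:\ j_1,\dots,j_k\le M\Big\}.$$
This symmetric set has $\exp(H)$ elements. Each satisfies $\|d\|_\Sigma\le\sqrt L\,r$ and $\|d\|_1\le\eta\sqrt{2(L+1)}$. We take $\eta$ small enough that the latter is at most $1$.

Let $I=\mathbf 1_{\{Y<0\}}$. For $d\in E$, optimality of $x^*$ shows that $t\mapsto\mathbb E(Y+tW)^-$ is minimized at $0$. As $\Pr(Y=0)=0$, differentiation gives $\mathbb E[IW]=0$. Hence $\mathbb E[(1-I)W]=0$ as well. For $a=(a_0,a_1)$, put
$$\Psi(a)=\max_{d\in\mathcal D}\mathbb E_N[a_IW],\qquad\mathcal A=\{a:\tfrac13\le\|a\|_\infty\le1\}.$$
The function $\Psi$ is a seminorm. By a sub-Gaussian union bound, with probability at least $1-C\exp(-H)$,
$$\Psi(a)\le Cr\tau\|a\|_\infty\quad\text{for all }a.\tag{C.3}$$
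On this event, $\max_{\mathcal D}|\bar W|=\Psi(1,1)\le r$.

**Step 2: reduction to $\Psi$.** Suppose that (C.3) holds and $|\bar Y|\le r$. Given $\gamma'$, put $\lambda=1/(1+|\gamma'|)$, so that $\lambda\mathcal D\subseteq K_{\gamma'}(x^*)$. We use the identity
$$y^--(y+w)^-=w\int_0^1\mathbf 1_{\{y+tw<0\}}\,dt$$
with $y=Y-\bar Y$ and $w=\lambda(W-\bar W)$. The indicator equals $I$ unless $|Y|\le B:=|W|+2r$, and $|w|\le B$. With $V_d=B\mathbf 1_{\{|Y|\le B\}}$, we obtain
$$F_N^{\gamma'}(x^*)-F_N^{\gamma'}(x^*+\lambda d)\ge\lambda\,\mathbb E_N[(I-\mathbb E_NI+\gamma')W]-\mathbb E_NV_d.$$
The two values of $\lambda(I-\mathbb E_NI+\gamma')$ lie in $[-1,1]$. One of them has absolute value at least $\lambda\max(\frac12,|\gamma'|)\ge\frac13$. Therefore
$$\inf_{\gamma'}G_N^{\gamma'}(x^*)\ge\inf_{a\in\mathcal A}\Psi(a)-\max_{d\in\mathcal D}\mathbb E_NV_d.\tag{C.4}$$

**Step 3: the linear term.** Fix $a\in\mathcal A$ and let $X_{lj}=a_IZ^\top b_{lj}$. Then
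$$\Psi(a)=\frac r{\sqrt k}\sum_l\max_j|\mathbb E_NX_{lj}|.$$
The $X_{lj}$ are centered, with $\|X_{lj}\|_{\psi_2}\le C$. Assumption 2 gives $\mathbb E(X_{lj}-X_{lj'})^2\ge2/(9L)$ for $j\ne j'$. After clipping the variables at a sufficiently large constant level, these second moments remain at least $1/(9L)$.

Fix $l$. Since $\log M\le\tau^2N$, Hoeffding's inequality and a union bound show that, with probability at least $1/2$, the $M$ clipped sample vectors in $\mathbb R^N$ have mutual distances at least $\sqrt{N/(18L)}$. Symmetrization, contraction and Talagrand's minoration then give
$$\mathbb E\max_j|\mathbb E_NX_{lj}|\ge c\sqrt{\log M/N}.$$
Thus $\mathbb E\Psi(a)\ge c_1r\tau$ for a constant $c_1>0$.

The Efron–Stein inequality, applied with the maximizing $d$, gives
$$\operatorname{Var}(N\Psi(a))\le4\,\mathbb E\max_{d\in\mathcal D}\sum_i(Z_i^\top d)^2\le Cr^2(N+H)\le Cr^2N.$$
The middle step follows from Jensen's inequality and $\mathbb E\exp(W^2/(L^3r^2))\le2$. By Chebyshev's inequality, $\Psi(a)\ge c_1r\tau/2$ with probability at least $1-C/H$.

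Apply this on a sufficiently fine net of $\mathcal A$ of constant size, and use (C.3) between net points. With probability at least $1-C/H$,
$$\inf_{a\in\mathcal A}\Psi(a)\ge c_1r\tau/4.\tag{C.5}$$

**Step 4: the remainder.** The variable $\Theta=V_d/r$ is nonnegative and has $\|\Theta\|_{\psi_2}\le C$. By Lemma 1, $\mathbb E\Theta\le Cr$. The Cauchy–Schwarz inequality gives
$$\mathbb E[\Theta^2\exp\Theta]\le(\mathbb E\Theta)^{1/2}\big(\mathbb E[\Theta^3\exp(2\Theta)]\big)^{1/2}\le C\sqrt\tau.$$
Consequently $\log\mathbb E\exp(t\Theta)\le Ctr+Ct^2\sqrt\tau$ for $0<t\le1$. Chernoff's bound and a union bound show that, with probability at least $1-\exp(-H)$,
$$\max_{d\in\mathcal D}\mathbb E_NV_d\le r\big(Cr+Ct\sqrt\tau+2\tau^2/t\big).$$
With $t=\tau^{3/4}$, this is at most $Cr\tau(\eta+\tau^{1/4})$. Choose $\eta$ and the upper bound on $\tau$ so that it is at most $c_1r\tau/8$.

Finally, $\Pr(|\bar Y|>r)\le L/(\eta^2H)$. By (C.4) and (C.5), the infimum of the gaps is at least $c_1\eta\tau^2/8\ge c\psi_N(s)$ with probability at least $1-C/H$. ∎

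**Proof of Theorem 4.** In the target model, $\mu_{\widehat{\mathbb P}_N}^\top x^*-\rho=\bar Y$.

For (i), apply Proposition 7 with $r^2$ a large constant multiple of $\psi_N(n)$. Bound $|\bar Y|$ by Chebyshev's inequality, and use the upper bounds of Theorem 1.

For (ii), the hypotheses make both $N$ and $N\psi_N(s)\ge\min(s,\sqrt N)$ as large as needed. Proposition 8 and Theorem 1 give $\Pr(R_N(x^*)<c\psi_N(s))<1-\alpha$ in both models. In the target model we also have $R_N(x^*)\ge|\bar Y|$. By (C.1) and the Berry–Esseen theorem, $\Pr(|\bar Y|\le c/\sqrt N)<1-\alpha$. Combining the two lower bounds proves (ii). ∎

## Appendix D Proofs of Theorems 5 and 6

**Proof of Theorem 5.** We first show that $\hat\sigma/\sigma_*\to1$ in probability. Fix an asset of largest true mean and one of smallest true mean. With probability tending to one, their sample means lie on opposite sides of $\rho$, at distance at least $1/(2L)$.

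Mixing $x^*$ with one of these assets, with weight at most $2L|\bar Y|$, then gives a feasible point of the SAA problem. By convexity, $D_N(\hat x)\le D_N(x^*)+o_P(1)$. Hence $\Delta_N(\hat x-x^*)\le o_P(1)$.

Symmetrization and contraction give
$$\mathbb E\sup_{\mathcal X}|F_N^\gamma-F^\gamma_{\mathbb P^*}|\le C\sqrt{\log m/N}\to0.$$
So $\Delta(\hat x-x^*)=o_P(1)$, and Assumption 1(c) yields $\|\hat x-x^*\|_\Sigma=o_P(1)$. By Bernstein's inequality and $\log m=o(N)$, the largest entrywise error of the sample covariance matrix is $o_P(1)$. Since $\|\hat x\|_1=1$, the claim follows from (C.1).

For (i), take $r^2=A_Nn/N$, with $A_N\to\infty$ so slowly that $r\le\kappa$ and $r^2=o(N^{-1/2})$. By (4) and Proposition 7, with probability tending to one,
$$|\bar Y|\le R_N(x^*)\le|\bar Y|+3r^2.\tag{D.1}$$
By the Berry–Esseen theorem, $\sqrt N R_N(x^*)/\sigma_*$ converges in law to the absolute value of a standard normal variable. Convergence of quantiles and Slutsky's lemma give both assertions.

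For (ii), we have $\psi_N(s)\to0$ and $\sqrt N\psi_N(s)\to\infty$. Proposition 8 and (4) show that $\sqrt NR_N(x^*)\to\infty$ in probability, while $\sqrt N\hat\epsilon=O_P(1)$.

For (iii), let $J$ contain all assets and take $r^2=a_N\psi_N(m)/3$. Then (D.1) again holds with probability tending to one, and $\Pr(|\bar Y|\le\hat\epsilon)\to1-\alpha$. ∎

**Proof of Theorem 6.** (i) Apply Proposition 7 with $r_1^2=\epsilon/10$ and with $r_2^2=4(1+L)\epsilon$. Its conclusions hold for both values with probability at least $1-\alpha$.

Suppose that $\operatorname{supp}x\subseteq\operatorname{supp}x^*$ and $\Delta(x-x^*)\le r_1^2$. For $d\in K_\gamma(x)$, the vector $x-x^*+d$ belongs to $T(x^*)$ and has $\ell_1$ norm at most $3$. Statements (a) and (c) give $G_N^\gamma(x)\le2r_1^2$. By Theorem 1, $R_N(x)\le\epsilon$.

If $x\in\Lambda_\epsilon$, or if $x$ is a robust portfolio, then (A.1) gives
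$$\Delta_N(x-x^*)\le2(1+|\gamma|)\epsilon\le r_2^2/2.$$
Statement (b) then gives $\Delta(x-x^*)\le r_2^2$.

(ii) We embed the convex aggregation problem of [13] in a market. Let $V\sim\mathcal N(0,I_m)$ and $Y\sim\mathcal N(0,1)$ be independent. For $x\in\mathcal X$, let $\mathbb P_x$ be the law of
$$\xi=V+(Y-x^\top V)e.$$
This is the Gaussian example of Section 3.1, with $\sigma_0=1$ and variances at most $3$. A portfolio $y$ has variance $1+\|y-x\|_2^2$. Thus $x$ is optimal for $\gamma=0$, and the regret of $y$ is at least $\|y-x\|_2^2/7$. Data processing applied to the pair $(V,Y-x^\top V)$ gives ${\rm KL}(\mathbb P_x,\mathbb P_{x'})\le\frac12\|x-x'\|_2^2$.

Take $k$ and $M$ from Lemma 2 with $s_0=m$, and index $kM$ of the assets by pairs $(l,j)$. The fraction of words in $\{1,\dots,M\}^k$ at Hamming distance less than $k/4$ from a given word is at most
$$\min\{\exp(-k/8),\ 2^kM^{-3k/4}\}\le M^{-c_0k}$$
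for an absolute $c_0\in(0,1)$. A maximal $k/4$-separated set $\mathcal W$ therefore has $\log|\mathcal W|\ge c_0k\log M$. For $w\in\mathcal W$, put
$$x_w=(1-t)\frac em+\frac tk\sum_{l=1}^ke_{(l,w_l)},\qquad t^2=\frac{c_0k^2\log M}{2N}\le1.$$
Distinct points have squared Euclidean distance between $t^2/(2k)$ and $2t^2/k$. The divergences between their $N$-sample laws are at most $Nt^2/k\le\frac12\log|\mathcal W|$.

Birgé's lemma [21, Corollary 2.18] implies that for $q\ge2$ laws $P_i$ and disjoint events $A_i$,
$$\min_iP_i(A_i)\le\max\Big\{0.85,\ \max_{i,j}{\rm KL}(P_i,P_j)/\log q\Big\}.$$
Apply it to the disjoint events that the output $\tilde x$ of the rule satisfies $\|\tilde x-x_w\|_2^2<t^2/(8k)$. For some $w$, with probability at least $0.15$ under $\mathbb P_{x_w}$, the regret is at least $t^2/(56k)\ge c\psi_N(m)$. ∎
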